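# Finding the most interesting correlations in polynomial time: when can it be done?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the $k$ itemsets whose support most exceeds what independence predicts. The database has $n$ tuples and $d$ items, no item has frequency above a fixed $\alpha<1$, and there is no support threshold. Jermaine gave quasipolynomial algorithms for this setting under lift and under $\chi^2$. We give polynomial algorithms for both. They rest on an extremal theorem: a family of $n$ sets has at most $n^{1/(1-\beta)}$ subsets whose link is $(1/\beta)$-spread, and this exponent is best possible.

We then classify the correlation measures given by a convex divergence $\varphi$. If $\varphi$ satisfies the growth condition $\nabla_2$, polynomially many steps and score comparisons suffice. Otherwise there is no polynomial algorithm, assuming the nonuniform version of FPT ≠ W[1] (in its infinitely-often form, if $\varphi$ grows irregularly). In the Cressie–Read family, search is polynomial for $\lambda>0$ and NP-hard for $\lambda=0$, the loglikelihood ratio. For $\lambda<0$ it is quasipolynomial, but not polynomial unless FPT = W[1].

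## 1. Introduction

There are many ways to say that a set of events occurs more often than it should. Suppose that three sets of products have the following observed counts in a database of 10,000 baskets, and the following expected counts under independence.

| Itemset | Obs | Ex | Excess | Loglikelihood | $\chi^2$ | Lift |
|---|---|---|---|---|---|---|
| A | 3000 | 2500 | **500** | 47 | 100 | 1.2 |
| B | 400 | 100 | 300 | **255** | 900 | 4 |
| C | 10 | 0.01 | 10 | 59 | **9980** | **1000** |

The last four columns are $\mathrm{Obs}-\mathrm{Ex}$, $\mathrm{Obs}\ln(\mathrm{Obs}/\mathrm{Ex})-\mathrm{Obs}+\mathrm{Ex}$, $(\mathrm{Obs}-\mathrm{Ex})^2/\mathrm{Ex}$ and $\mathrm{Obs}/\mathrm{Ex}$. Each itemset wins under some measure, because the measures trade support against rarity at different rates. We show that this rate also determines how hard it is to find the winner.

### 1.1. The problem with long transactions

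If every tuple is short, one can score all subsets of all tuples. Long tuples rule this out, and a support threshold may discard the very itemset that is wanted, as with C above.

Jermaine [1] studied the complexity of search without such a threshold. He found lift and $\chi^2$ to be NP-hard in general, and identified a restriction that helps: use only items of frequency at most some fixed $\alpha<1$. A best itemset can then be obtained by deleting $O(\log n)$ items from a tuple. Trying all deletions takes $n^{O(1)}d^{O(\log n)}$ time [1, Theorems 3.2 and 5.2]. We know of no later improvement of this bound.

### 1.2. Foundational questions

Two questions remain. First, is the logarithm in the exponent necessary? Choosing $\log n$ items out of $d$ looks like finding a clique of logarithmic size, which suggests that it is. We show that it is not.

Second, which measures allow efficient search? Finding such measures is a stated goal of [1], where they are examined one at a time. We answer the question for all convex divergences. Roughly, search is tractable when halving the support can always be compensated by dividing the expected support by a fixed constant, and it is intractable otherwise.

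### 1.3. Related work

Exact searches for correlated itemsets have used branch and bound [2] and constraint programming [3], without polynomial worst-case guarantees. Strongly closed itemsets [4] and generalized closed itemsets [5] require the support to fall when one item is added. Our candidates satisfy a condition on all supersets, and Section 3 shows that the difference matters.

That condition is *spreadness*, familiar from work on sunflowers [6] and from the spread approximations of Kupavskii and Zakharov [7]. It is a standard observation there that maximizing a suitably weighted support produces a spread link. Our contribution is to count and find all such links.

The closest technique is Marx's algorithm for locating hypergraphs of small fractional cover number [8]. It builds on the counting bound of Friedgut and Kahn [9], and similar bounds underlie worst-case optimal joins [10]. Marx's running time has a factor $s^{O(s)}$ for a pattern on $s$ vertices, which is superpolynomial for the size $s=\Theta(\log n)$ that arises here. We avoid this factor by multiplicative reweighting, in the spirit of Winnow [11]. To pass from the best answer to the best $k$, we use Lawler's method [12].

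Our lower bounds assume only P ≠ NP or forms of FPT ≠ W[1]. None uses the Exponential Time Hypothesis, on whose recent refutation see [13].

### 1.4. Paper organization and contributions

Section 2 gives notation. Section 3 contains the extremal theorem and its algorithm. Section 4 derives polynomial search for lift, $\chi^2$ and related measures. Section 5 gives the classification of divergences. Section 6 applies it to the Cressie–Read family, and settles a question about minimum expected support left open in [1]. Section 7 concludes. All proofs are in Appendix A.

## 2. Notation

A database is a list of $n\ge1$ tuples, each a subset of $\{1,\dots,d\}$. Repetitions are allowed. For an itemset $I$, let $\mathrm{Obs}(I)$ be the number of tuples containing $I$. Call $I$ *occupied* if $\mathrm{Obs}(I)\ge1$. The observed and expected supports are
$$x(I)=\mathrm{Obs}(I)/n,\qquad P(I)=\prod_{i\in I}x(\{i\}).$$

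**Definition 1.** For rational $\alpha\in(0,1)$, an *$\alpha$-database* is one in which $x(\{i\})\le\alpha$ for every item $i$.

The search for $\alpha$-subcubes in [1] is exactly search in an $\alpha$-database. One makes each permitted attribute value an item, whether it records presence or absence, and drops the items of frequency above $\alpha$.

**Definition 2.** A *measure* is a function $F(x,p)$. It gives an occupied itemset the score $\sigma(I)=F(x(I),P(I))$. The *top-$k$ problem* asks for $k$ occupied itemsets of highest score, with ties broken arbitrarily. A top-1 answer is a *best* itemset.

The measure and $\alpha$ are fixed, and $\tilde O$ hides polylogarithmic factors. In upper bounds, comparing two scores counts as one step. For lift and $\chi^2$ the comparisons are rational, and their bit cost is within the stated bounds. Lower bounds concern ordinary deterministic algorithms, and our reductions need no oracle for scores.

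We use two hypotheses about $\ell$-CLIQUE on graphs with $M$ vertices.

- **(H)** There is no constant $c$ such that, for every fixed $\ell$, some $O(M^c)$-time algorithm decides $\ell$-CLIQUE.
- **(H$^\infty$)** The same holds even if each algorithm need only be correct for infinitely many sizes $M$.

Hypothesis (H) is the nonuniform version of FPT ≠ W[1].

## 3. A short list of candidates

**Definition 3.** Let $0<\beta<1$. An occupied itemset $I$ is a *$\beta$-core* if
$$\mathrm{Obs}(J)\le\beta^{|J\setminus I|}\,\mathrm{Obs}(I)\qquad\text{for all }J\supseteq I.$$

In the language of [6,7], the link of $I$ is $(1/\beta)$-spread.

**Theorem 3.1.** *Let $\rho=1/(1-\beta)$. A database of $n$ tuples has at most $n^\rho$ $\beta$-cores, whatever the number of items. For fixed algebraic $\beta$, a deterministic algorithm lists at most $2n^\rho$ occupied itemsets, including all $\beta$-cores, in $\tilde O(n^{\rho+1}d)$ time.*

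**Theorem 3.2.** *For every $\beta\in(0,1)$ and $\varepsilon>0$, there are arbitrarily large databases with $\Omega(n^{\rho-\varepsilon})$ $\beta$-cores. For rational $\beta$, there are such databases with $\Omega(n^\rho)$.*

It is not enough to impose Definition 3 on single additions. Take the points of $\mathbb F_2^m$ as tuples and the affine hyperplanes as items. Each affine subspace gives an itemset, namely the hyperplanes containing it, whose support is at least halved by any further item. There are $n^{\Omega(\log n)}$ of these.

The algorithm explores a binary tree, deciding the items in order. A node holds the items included so far and a nonnegative weight for each tuple. At the root, all weights are 1. A node expands on the next item $i$ as follows.

> Let $W_1$ be the total weight of the tuples containing $i$, and $W_0$ that of the others.
>
> **Include $i$.** Set the weights of the tuples lacking $i$ to zero.
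>
> **Exclude $i$** (only if $W_0>0$). Put $\tau=\min\{1,\rho W_0/W_1\}$, with $\tau=1$ if $W_1=0$. Multiply the weights of the tuples containing $i$ by $\beta\tau^{1-\beta}$, and all other weights by $\tau^{-\beta}$.
>
> **Prune** any child whose total weight is below 1.

The output is the set of nodes at depth $d$. Two facts make this work. The sum of the $\rho$th powers of the total weights never grows from one level to the next. Also, the tuples supporting a core always keep total weight at least 1 along the path to that core.

## 4. Lift and the $\chi^2$ test

**Definition 4.** Let $b\in(0,1]$ be rational. A measure has *order $b$* if
$$F(x,p)=\frac{x}{p^b}\,g(x/p),$$
where $g\ge0$ is nondecreasing and has a finite positive limit $g_\infty$.

Lift has order 1, with $g=1$. The $\chi^2$ function of [1] ranks itemsets by $(x-p)_+/\sqrt p$, which has order $1/2$, with $g(r)=(1-1/r)_+$.

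**Theorem 4.1.** *Let $F$ have order $b$, and put $\rho=1/(1-\alpha^b)$. In an $\alpha$-database, a best itemset can be found deterministically in $\tilde O(n^{\rho+1}d)$ time, and the top $k$ in $\tilde O(kn^{\rho+1}d^2)$ time.*

For $\alpha=1/2$, a best itemset takes $\tilde O(n^3d)$ time under lift and $\tilde O(n^{4.42}d)$ time under $\chi^2$.

The proof does not use independence. It works for any positive expected support $P$ such that
$$P(I\cup\{i\})\le\alpha P(I)\quad\text{whenever } i\notin I \text{ and } I\cup\{i\} \text{ is occupied}. \tag{1}$$
Thus one list of candidates contains a best itemset for all these null models at once. Examples include models in which each item has conditional probability at most $\alpha$ given the values of all the others.

Bucketed numerical data give another example. Suppose that each bucket holds at least a fraction $\delta$ of the tuples, and that a pattern may select any set of buckets in each attribute. Take as items the statements "attribute $j$ is not in bucket $v$". Independence of the attributes then gives (1) with $\alpha=1-\delta$.

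The dependence of the exponent on $\alpha$ cannot be removed.

**Theorem 4.2.** *Let $F$ have order $b$, and put $\rho=1/(1-\alpha^b)$.*

*(a) If the best score in an $\alpha$-database is positive, at most $n^\rho$ itemsets attain it. For every $\varepsilon>0$, there are arbitrarily large $\alpha$-databases in which $\Omega(n^{\rho-\varepsilon})$ do.*

*(b) Under (H), there is no constant $c$ such that, for every $\alpha$, a best itemset can be found in $O((nd)^c)$ time.*

## 5. Which correlation functions are tractable?

**Definition 5.** Let $\varphi\ge0$ be convex on $(0,\infty)$, with $\varphi(1)=0$ and $\varphi(r)>0$ for $r>1$. For $x>p$, the *one-cell* and *two-cell divergences* of $\varphi$ are
$$p\,\varphi(x/p)\qquad\text{and}\qquad p\,\varphi(x/p)+(1-p)\,\varphi\!\left(\frac{1-x}{1-p}\right).$$
Both are defined to be zero for $x\le p$. For the two-cell form, we require $\varphi$ to be finite and convex on $[0,\infty)$.

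The dividing line is a growth condition from the theory of Orlicz spaces [14].

**Definition 6.** The function $\varphi$ satisfies $\nabla_2$ if, for some $C>1$, we have $\varphi(Cr)\ge2C\varphi(r)$ for all sufficiently large $r$.

**Theorem 5.1.** *Let $F$ be either divergence of $\varphi$, and fix any rational $\alpha\in(0,1)$.*

*(a) If $\varphi$ satisfies $\nabla_2$, the top-$k$ problem on $\alpha$-databases can be solved in $k(nd)^{O(1)}$ steps. This also holds for every null model satisfying (1).*

*(b) If $\varphi$ does not satisfy $\nabla_2$, then under (H$^\infty$) no polynomial-time algorithm finds a best itemset in $\alpha$-databases. If $\varphi(2r)/\varphi(r)$ has a limit as $r\to\infty$, then (H) suffices.*

The dividing line does not depend on $\alpha$. When the limit in (b) exists, finite or infinite, $\nabla_2$ says exactly that it exceeds 2. So $(r-1)^{1.01}$ is on the tractable side, while $r(\ln r)^{100}$ is on the other.

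## 6. The loglikelihood ratio and its neighbors

The power divergences of Cressie and Read [15] are generated by
$$\varphi_\lambda(r)=\frac{r^{1+\lambda}-(1+\lambda)r+\lambda}{\lambda(1+\lambda)},$$
with the limiting cases $\varphi_0(r)=r\ln r-r+1$ and $\varphi_{-1}(r)=r-1-\ln r$.

The family includes Pearson's $\chi^2$ ($\lambda=1$), the compromise recommended in [15] ($\lambda=2/3$), and the Freeman–Tukey statistic ($\lambda=-1/2$). The two-cell divergence for $\lambda=0$ is the binomial loglikelihood ratio of [1], divided by $n$. We also consider *leverage*, $(x-p)_+$, which is the one-cell divergence of $|r-1|$.

**Theorem 6.1.** *Fix rational $\lambda$ and rational $\alpha\in(0,1)$. Consider $\alpha$-databases under the one-cell divergence of $\varphi_\lambda$, or under the two-cell divergence if $\lambda>-1$.*

*(a) If $\lambda>0$, the top-$k$ problem is solvable in polynomially many steps. In the one-cell case, Theorem 4.1 applies with $b=\lambda/(1+\lambda)$.*

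*(b) If $\lambda=0$, finding a best itemset is NP-hard under Turing reductions.*

*(c) If $\lambda<0$, and also for leverage, a best itemset can be found in $(nd)^{O(\log n)}$ steps, but not in polynomial time unless FPT = W[1].*

Part (b) is the hardness result of [1, Theorem 5.3], here proved for every fixed $\alpha$. Parts (a) and (c) show how exceptional it is. Every other member of the family can be optimized in at most quasipolynomially many steps.

Jermaine also considered lift subject to a lower bound $\mathit{MinP}$ on the expected support. He left open whether fixing $\alpha$ makes that problem tractable [1, end of Section 4]. Our reduction answers this too.

**Theorem 6.2.** *For every fixed $\alpha\in(0,1)$, it is NP-hard to decide, given $L$ and $\mathit{MinP}$, whether some $\alpha$-subcube has lift at least $L$ and expected support at least $\mathit{MinP}$. This holds whether or not subcubes may specify absent items.*

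## 7. Conclusions

When item frequencies are bounded away from 1, exact top-$k$ search under lift and $\chi^2$ takes polynomial time. Among divergences, and under the stated hypotheses, $\nabla_2$ marks exactly how far this extends.

The classification also exposes a price. The proof of Theorem 5.1(a) shows that every $\nabla_2$ divergence has a best itemset within $O(\log n)$ items of a whole tuple. These measures are therefore suited to finding groups of nearly identical tuples. On long, dissimilar tuples they may return a single record, which is the objection to lift raised in [1]. Any divergence that avoids this behavior fails $\nabla_2$, and so loses worst-case polynomial exact search.

Two directions remain open.

- Our algorithm spends about $n$ steps at each tree node. Can all best itemsets be listed in $n^{\rho+o(1)}d^{O(1)}$ time, matching Theorem 4.2(a)?
- The support-biased function of [1] is not a divergence, and is handled there by minimum cuts. Is there a classification covering both kinds of algorithm?

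## Appendix A

We begin with two lemmas about the tree of Section 3. Note that $\beta\rho=\rho-1$ and $\rho(1-\beta)=1$.

**Lemma A.1.** *Let a node have total weight $W$, and let its children have total weights $W_{\rm in}$ and $W_{\rm out}$ before pruning. A missing child has weight zero. Then $W_{\rm in}^\rho+W_{\rm out}^\rho\le W^\rho$.*

**Proof.** We have $W=W_0+W_1$ and $W_{\rm in}=W_1$. The case $W_0=0$ is immediate, so let $W_0>0$.

If $\tau<1$, then $\tau W_1=\rho W_0$, and
$$W_{\rm out}=\tau^{-\beta}(\beta\tau W_1+W_0)=\rho W_0\tau^{-\beta}.$$
Hence $W_{\rm out}^\rho=\rho W_0W_1^{\rho-1}$. Convexity of $y\mapsto y^\rho$ gives
$$W^\rho\ge W_1^\rho+\rho W_1^{\rho-1}W_0=W_{\rm in}^\rho+W_{\rm out}^\rho.$$

If $\tau=1$, then $W_0\ge(1-\beta)W_1$, so $W_{\rm out}=\beta W_1+W_0\ge W_1$. Since $W-W_{\rm out}=(1-\beta)W_1$, convexity gives
$$W^\rho\ge W_{\rm out}^\rho+\rho W_{\rm out}^{\rho-1}(1-\beta)W_1\ge W_{\rm out}^\rho+W_1^\rho.\qquad\square$$

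**Lemma A.2.** *The path that includes exactly the items of a $\beta$-core $I$ exists and is never pruned. This remains true if positive weights are rounded upward after each step.*

**Proof.** Let $R$ be the list of tuples containing $I$, and let $s=|R|$. For $i\notin I$, let $\mu_i$ be the fraction of $R$ that contains $i$. Definition 3, applied to $I\cup\{i\}$, gives $\mu_i\le\beta$.

Applied to a tuple $T\in R$, the same definition gives $1\le\mathrm{Obs}(T)\le\beta^{|T\setminus I|}s$. Taking the geometric mean over $R$,
$$\prod_{i\notin I}\beta^{\mu_i}=\Big(\prod_{T\in R}\beta^{|T\setminus I|}\Big)^{1/s}\ge\frac1s. \tag{A.1}$$

Let $\Gamma$ be the geometric mean of the current weights on $R$. Initially $\Gamma=1$. Including an item of $I$ does not change these weights.

For $i\notin I$, some tuple of $R$ lacks $i$ and has positive weight, so the excluding child exists. Passing to it multiplies $\Gamma$ by
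$$(\beta\tau^{1-\beta})^{\mu_i}(\tau^{-\beta})^{1-\mu_i}=\beta^{\mu_i}\tau^{\mu_i-\beta}\ge\beta^{\mu_i},$$
because $\tau\le1$ and $\mu_i\le\beta$. Upward rounding can only increase $\Gamma$.

By (A.1), $\Gamma\ge1/s$ at every node of the path. The arithmetic–geometric mean inequality shows that the total weight is at least $s\Gamma\ge1$. $\square$

**Proof of Theorem 3.1.** By Lemma A.1, the sum of $W^\rho$ over the nodes at any depth is at most $n^\rho$. Each surviving node has $W\ge1$, so there are at most $n^\rho$ of them. By Lemma A.2, every core appears at depth $d$. This proves the count.

For the algorithm we must control precision. Assume $d\ge1$, and put $\delta=1/(4\lceil\rho\rceil nd)$ and $\eta=2n\delta$. Store each new positive weight as a multiple of $\delta$ that is at least its exact value and exceeds it by at most $2\delta$. Zero weights stay zero. Prune using the stored totals. By Lemma A.2, no core is lost.

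Suppose that a surviving child has total $W$ before rounding and $W'\ge1$ after. Then $W\ge W'-\eta\ge(1-\eta)W'$. So at every depth the sum of the $\rho$th powers of the stored totals is at most
$$(1-\eta)^{-\rho d}n^\rho\le2n^\rho,$$
by Bernoulli's inequality. In particular, each level has at most $2n^\rho$ nodes, and every weight is at most $2n$.

The stored numbers thus have $O(\log(nd))$ bits. Also $\tau\ge\delta/(2n)$, so the multipliers can be computed to the required precision in polylogarithmic time. A node costs $\tilde O(n)$ time, for a total of $\tilde O(n^{\rho+1}d)$.

Finally, the tuples of positive weight at a node are exactly those containing its itemset. Every listed itemset is therefore occupied, and its support is available at no extra cost. $\square$

**Proof of Theorem 3.2.** Fix an integer $h\ge1$. Take $N$ items, and let the tuples be the complements of all $h$-element sets, so that $n=\binom Nh$.

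An itemset that omits $s\ge h$ items has $\mathrm{Obs}=\binom sh$. Adding one item multiplies this by $1-h/s$. Each later addition, while the itemset is occupied, multiplies it by no more than that.

For $s=\lfloor\rho h\rfloor$ we have $1-h/s\le\beta$. All $\binom Ns=\Theta(n^{s/h})$ such itemsets are therefore cores. Choose $h\ge1/\varepsilon$, or, for rational $\beta$, choose $h$ so that $\rho h$ is an integer. $\square$

**Proof of Theorem 4.1.** A *subproblem* forces some items $A$ in and some items $B$ out, and asks for a best occupied itemset obeying these constraints. Its *reduced database* consists of the tuples containing $A$, restricted to the items outside $A\cup B$. Scores are always computed in the original database.

Put $\beta=\alpha^b\ge\alpha$. Among the best solutions of a nonempty subproblem, let $I$ be maximal under inclusion. Suppose that an allowed $J\supsetneq I$ has $\mathrm{Obs}(J)>\beta^t\mathrm{Obs}(I)$, where $t=|J\setminus I|$. Then $J$ is occupied, and (1) gives $P(J)\le\alpha^tP(I)$. Hence
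$$\frac{x(J)}{P(J)^b}>\frac{x(I)}{P(I)^b}\qquad\text{and}\qquad\frac{x(J)}{P(J)}>\frac{x(I)}{P(I)}. \tag{A.2}$$
It follows that $\sigma(J)\ge\sigma(I)$, contradicting the choice of $I$.

So $I\setminus A$ is a $\beta$-core of the reduced database. We solve the subproblem by scoring the list from Theorem 3.1.

For the top $k$, keep subproblems in a priority queue ordered by their best scores, starting with $A=B=\emptyset$. Remove the first subproblem and report its solution $I$. Partition its other solutions by the first free item on which they differ from $I$. This gives at most $d$ new subproblems, which we solve and insert. In all, at most $kd+1$ subproblems are solved. $\square$

**Proof of Theorem 4.2(a).** If $\sigma(I)>0$, then (A.2) gives $\sigma(J)>\sigma(I)$. Every best itemset of positive score is therefore a $\beta$-core, where $\beta=\alpha^b$. Theorem 3.1 gives the upper bound.

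For the lower bound, take the database from the proof of Theorem 3.2, with $N$ large. Add empty tuples until $n=\lceil\binom{N-1}h/\alpha\rceil$. All items have the same frequency $p_N\le\alpha$, and $p_N\to\alpha$. For fixed $s\ge h$, an itemset omitting $s$ items has score
$$(1+o(1))\,\frac{g_\infty\,p_N^{-bN}}{n}\binom sh\beta^s,$$
which tends to infinity.

Let $s_0$ be the largest integer below $\rho h$. The sequence $\binom sh\beta^s$ is strictly increasing for $h\le s\le s_0$, since the ratio of consecutive terms is $\beta(s+1)/(s+1-h)$. So, for large $N$, a best itemset is nonempty and omits at least $s_0$ items. Being a core, it omits at most $\rho h$.

By symmetry, all itemsets of its size are best. There are $\Omega(N^{s_0})=\Omega(n^{\rho-1/h})$ of them. $\square$

All our hardness results use one construction. Fix $\alpha$. For a number $N$ of items, put
$$u(s)=1+s+\binom s2,\qquad x_t=\alpha\,\frac{u(N-t)}{u(N-1)}\quad(1\le t\le N).$$
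Let $G$ be a graph whose vertex set $U$ consists of at most $N/2$ of the items, and let $2\le\ell\le|U|$. For $X\subseteq U$, define
$$Q(X)=(|X|-\ell)^2+\#\{\text{nonadjacent pairs in }X\}.$$
Then $0\le Q\le N^2$, and $Q(X)=0$ exactly when $X$ is an $\ell$-clique. Put $Q_1(I)=Q(I\cap U)$ and $Q_2(I)=Q(U\setminus I)$.

**Lemma A.3.** *For $N$ sufficiently large in terms of $\alpha$, and for $j=1,2$, one can construct in polynomial time a database $DB_j$ with $N$ items and $n=O(N^5)$ tuples such that every item has frequency exactly $\alpha$, and*
$$x(I)=x_{|I|}-Q_j(I)/n\qquad\text{whenever }|I|\ge2.$$

**Proof.** Let $V$ be the set of items. The function $Q_j(I)$ is a polynomial of degree at most two in the indicator vector of $V\setminus I$. Thus
$$Q_j(I)=\sum_{E\subseteq V\setminus I,\ |E|\le2}c_E$$
for some integers $c_E$. Inclusion–exclusion gives $|c_E|\le2N^2$.

Let $B$ be $N^3$ times the numerator of $\alpha$. For each $E\subseteq V$ with $|E|\le2$, insert $B-c_E$ copies of the tuple $V\setminus E$. Exactly $Bu(N-|I|)-Q_j(I)$ of these tuples contain $I$.

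Next, for each item $i$, insert $Q_j(\{i\})$ copies of $\{i\}$. Every item now occurs exactly $Bu(N-1)$ times, and the counts of larger itemsets are unchanged.

There are so far at most $B(u(N)+1)$ tuples. For large $N$, this is at most the integer $n=Bu(N-1)/\alpha$. Add empty tuples to reach $n$. $\square$

Let $F$ be a measure of order $b$ or a divergence. Then $F$ is nondecreasing in $x$, and $F(x',p)<F(x,p)$ whenever $x'<x$ and $F(x,p)>0$. For divergences this is checked in the proof of Theorem 5.1(a).

Put $f(t)=F(x_t,\alpha^t)$. Call $N$ *$\ell$-good* if Lemma A.3 applies, and the maximum of $f$ over $2\le t\le N$ exceeds both $F(1,1)$ and $F(\alpha,\alpha)$ and is attained at some $t^*\in[\ell,N-\ell]$.

**Lemma A.4.** *Suppose that $N$ is $\ell$-good and $G$ has an $\ell$-clique. Then, for at least one $j$, every best itemset $I$ of $DB_j$ has $Q_j(I)=0$.*

**Proof.** If $t^*\le N/2$, take the clique together with $t^*-\ell$ items outside $U$. This itemset has size $t^*$ and $Q_1=0$.

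If $t^*>N/2$, take the complement of a set consisting of the clique and $N-t^*-\ell$ items outside $U$. This itemset has size $t^*$ and $Q_2=0$.

In the corresponding database, the best score is at least $f(t^*)$. A best itemset $I$ therefore has at least two items, and
$$f(t^*)\le\sigma(I)\le f(|I|)\le f(t^*).$$
Equality and strict monotonicity in $x$ force $Q_j(I)=0$. $\square$

So, for $\ell$-good $N$, two searches decide $\ell$-CLIQUE: accept if the answer in either $DB_j$ has $Q_j=0$. We need not know $t^*$, and the procedure never accepts wrongly. Given a graph on $M$ vertices, we run it with $N=2M$ and $N=2M+1$. If search takes $O((nd)^c)$ time, the total time is polynomial in $M$, with exponent depending only on $c$.

**Proof of Theorem 4.2(b).** Fix $\ell\ge2$. Choose $m$ with $u(m)\ge4u(\ell)$, and then choose $\alpha$ with $\alpha^{bm}>1/2$. Put $Z_N=\alpha^{1-bN}/u(N-1)$, which tends to infinity. We have three estimates:

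- For $t>N-\ell$, $f(t)\le Z_Nu(\ell)g_\infty$.
- For $t<\ell$, $f(t)\le\alpha^{-b\ell}g_\infty$.
- As $N\to\infty$, $f(N-m)/Z_N\to u(m)\alpha^{bm}g_\infty>2u(\ell)g_\infty$.

Hence every sufficiently large $N$ is $\ell$-good. A search exponent independent of $\alpha$ would give an exponent for $\ell$-CLIQUE independent of $\ell$, contrary to (H). $\square$

**Proof of Theorem 5.1(a).** We first record some properties of divergences. Put $\psi(r)=\varphi(r)/r$ for $r\ge1$. By convexity, $\varphi(r)/(r-1)$ is positive and nondecreasing for $r>1$, so $\psi$ is strictly increasing. For $x>p$, write
$$F(x,p)=x\psi(x/p)+E(x,p),$$
where $E$ is the second cell, or zero in the one-cell case. Let $z=\varphi(0)$ in the two-cell case and $z=0$ otherwise.

In the two-cell case, $\varphi$ is nonincreasing on $[0,1]$, and there $\varphi(v)\le(1-v)z$. Consequently $E$ is nondecreasing in $x$, nonincreasing in $p$, and at most $z(x-p)$. Thus $F$ is nondecreasing in $x$ and nonincreasing in $p$, strictly so where it is positive, and
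$$x\psi(x/p)\le F(x,p)\le x\big(\psi(x/p)+z\big)\qquad(x>p). \tag{A.3}$$

Condition $\nabla_2$ says that $\psi(Cr)\ge2\psi(r)$ for all $r$ beyond some $r_0>1$. In particular, $\psi$ is unbounded. Choose $D\ge2C^2$ with $\psi(D/2)\ge\max\{4\psi(r_0),4z\}$. For every $r>1$, we then have both $\psi(Dr/2)\ge4\psi(r)$ and $\psi(Dr/2)\ge4z$. By (A.3),
$$F(x/2,p/D)\ge F(x,p). \tag{A.4}$$
This also holds trivially when $x\le p$.

Choose an integer $c$ with $\alpha^c\le1/D$, and put $\beta=2^{-1/(2c)}$. Let $I$ be an inclusion-maximal best solution of a subproblem. Consider an allowed $J\supseteq I$ with $t=|J\setminus I|\ge c$, and put $j=\lfloor t/c\rfloor\ge t/(2c)$.

If $\mathrm{Obs}(J)\ge2^{-j}\mathrm{Obs}(I)$, then (1) and $j$ applications of (A.4) give $\sigma(J)\ge\sigma(I)$, a contradiction. Therefore
$$\mathrm{Obs}(J)<\beta^{|J\setminus I|}\mathrm{Obs}(I)\qquad\text{whenever }|J\setminus I|\ge c. \tag{A.5}$$

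Now let $J$ maximize $\mathrm{Obs}(J)\beta^{-|J|}$ among the allowed supersets of $I$. Its free items form a $\beta$-core of the reduced database. By (A.5), $|J\setminus I|<c$.

We can thus solve the subproblem by running Theorem 3.1 and trying all deletions of fewer than $c$ free items from each listed set. This takes $(nd)^{O(c)}$ steps. The top $k$ follow as in Theorem 4.1.

In the unconstrained problem, applying (A.5) to any tuple containing $I$ shows that the tuple has only $O(\log n)$ further items, as claimed in Section 7. $\square$

**Proof of Theorem 5.1(b).** Fix $\ell\ge2$. We look for $\ell$-good values of $N$. Note that $F(1,1)=F(\alpha,\alpha)=0$.

*Small itemsets.* For $2\le t<\ell$, we have $f(t)\le F(\alpha,\alpha^{\ell-1})$. As $N\to\infty$, $x_\ell\to\alpha$, so by continuity
$$f(\ell)>F(\alpha,\alpha^{\ell-1})\ge0 \tag{A.6}$$
for all large $N$. The maximum of $f$ is then positive and is not attained below $\ell$.

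*Large itemsets.* Fix $A\ge3+z/\psi(2)$, and choose $m$ with $u(m)\ge Au(\ell)$. For $N\ge m+2$, put
$$y=x_{N-\ell},\qquad r_N=y\,\alpha^{m-N}.$$
Suppose that
$$r_N\ge2\qquad\text{and}\qquad\psi(\alpha^{-m}r_N)\le2\psi(r_N). \tag{A.7}$$
Since $x_{N-m}\ge Ay$, (A.3) gives $f(N-m)\ge Ay\psi(r_N)$. On the other hand, for $t>N-\ell$,
$$f(t)\le F(y,\alpha^N)\le y\big(\psi(\alpha^{-m}r_N)+z\big)\le y\big(2\psi(r_N)+z\big)<Ay\psi(r_N).$$
So every large $N$ satisfying (A.7) is $\ell$-good.

*Finding such $N$.* We have $r_N\to\infty$ and $r_{N+1}\le r_N/\alpha$. Because $\nabla_2$ fails, there are arbitrarily large $r$ with $\psi(\alpha^{-m-1}r)<2\psi(r)$. For such an $r$, the first $N$ with $r_N\ge r$ has $r_N\le r/\alpha$. Hence
$$\psi(\alpha^{-m}r_N)\le\psi(\alpha^{-m-1}r)<2\psi(r)\le2\psi(r_N).$$
Infinitely many $N$ are therefore $\ell$-good. By Lemma A.4, polynomial search would contradict (H$^\infty$).

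Finally, suppose that $\varphi(2r)/\varphi(r)$ has a limit. Then so does $\psi(2r)/\psi(r)$. That limit is 1, since a larger one would imply $\nabla_2$. It follows that $\psi(Cr)/\psi(r)\to1$ for every fixed $C>1$, and (A.7) holds for all large $N$. Treating the finitely many remaining graph sizes by brute force, we contradict (H). $\square$

**Proof of Theorem 6.1.** (a) For $\lambda>0$, we have $\varphi_\lambda(2r)/\varphi_\lambda(r)\to2^{1+\lambda}>2$, so Theorem 5.1(a) applies.

In the one-cell case, $F(x,p)=x^{1+\lambda}p^{-\lambda}H(x/p)$, where $H(r)=0$ for $r\le1$ and $H(r)=\varphi_\lambda(r)/r^{1+\lambda}$ for $r>1$. In the latter range, $H'(r)=r^{-\lambda-1}-r^{-\lambda-2}>0$, and $H$ tends to $1/(\lambda(1+\lambda))$. So $F^{1/(1+\lambda)}$, which gives the same ranking as $F$, has order $\lambda/(1+\lambda)$.

(b) Here $\ln r-1\le\psi(r)\le\ln r$ and $z\le1$. Put $\Lambda=\ln(1/\alpha)$. By (A.3), $f(t)\le x_t(t\Lambda+1)$. Hence
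$$f(t)\le(\alpha\Lambda/10+o(1))N\quad(t\le N/10),$$
$$f(t)\le(\alpha\Lambda/100+o(1))N\quad(t\ge9N/10).$$
Since $x_{\lfloor N/2\rfloor}\to\alpha/4$, the lower bound in (A.3) gives
$$f(\lfloor N/2\rfloor)\ge(\alpha\Lambda/8-o(1))N.$$
Every sufficiently large $N$ is thus $\ell$-good for all $2\le\ell\le N/10$ simultaneously. With $N=10|U|$, Lemma A.4 reduces CLIQUE to two searches in polynomial time.

(c) In these cases $\psi$ has a finite positive limit $\psi_\infty$, equal to $1/|\lambda|$, or to 1 for leverage. Moreover, $\psi_\infty-\psi(r)=O(r^{-\gamma})$ for some $\gamma>0$. Put
$$F_0(x)=x\psi_\infty+E_0(x),$$
where $E_0(x)=\varphi(1-x)$ in the two-cell case and $E_0=0$ otherwise. Then $F(x,p)\le F_0(x)$ for all $p$.

Suppose that $x'\ge x+1/n$ and $p'<1/n$. Then $(1-x')/(1-p')\le1-x$, so $E(x',p')\ge E_0(x)-zp'$. Also $x'/p'\ge1/(np')$. Therefore
$$F(x',p')\ge F_0(x)+\psi_\infty/n-O\big((np')^\gamma\big)-zp'.$$
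For a sufficiently large $L=O(\log(2n))$, the right side exceeds $F_0(x)$ whenever $p'\le\alpha^L$.

Let $I$ be a best itemset with more than $L$ items, and let $I'$ consist of any $L$ of them. If $\mathrm{Obs}(I')>\mathrm{Obs}(I)$, the last inequality gives $\sigma(I')>\sigma(I)$, which is impossible. So $I'$ and $I$ lie in the same tuples. The intersection of these tuples contains $I$ and has the same support, so it is also best.

It thus suffices to score each occupied itemset with at most $L$ items, together with the intersection of the tuples containing it. This proves the upper bound.

For the lower bound, we check that the threshold in the proof of Theorem 5.1(b) is computable from $\ell$. For these explicit $\varphi$, a search finds rationals $\xi<\alpha$ and $r\ge2$ with
$$F(\xi,\alpha^\ell)>F(\alpha,\alpha^{\ell-1})\qquad\text{and}\qquad\psi(r)>\psi_\infty/2.$$
Conditions (A.6) and (A.7) hold once $x_\ell\ge\xi$ and $r_N\ge r$. The estimates $x_\ell\ge\alpha(1-4\ell/N)$ and $r_N\ge\alpha^{m+1-N}/N^2$ give a computable bound beyond which both are true.

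Use Lemma A.4 above this bound and brute force below it. Polynomial search then makes CLIQUE fixed-parameter tractable, so FPT = W[1]. $\square$

**Proof of Theorem 6.2.** Choose a positive rational $\alpha'\le\alpha$ with $1-\alpha'>\alpha$. Given a graph on $M$ vertices, with $M$ large, construct $DB_1$ with $N=2M$ and with $\alpha'$ in place of $\alpha$. The absence of an item has frequency $1-\alpha'>\alpha$. So the $\alpha$-subcubes of this database are exactly its itemsets.

Set $\mathit{MinP}=(\alpha')^M$, which permits exactly the itemsets with at most $M$ items. For lift, $f(t)=x_t/(\alpha')^t$. This is strictly increasing on $1\le t\le M$, because $x_{t+1}/x_t\to1$ uniformly in that range. Also $f(1)=1$.

Set $L=f(M)$. A permitted itemset has lift at least $L$ exactly when it has $M$ items and $Q_1=0$. Such an itemset exists exactly when the graph has an $\ell$-clique, since the clique can be padded with $M-\ell$ items outside $U$. $\square$
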